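\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb F}
\newcommand{\Fb}{\overline{\mathbb F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\mult}{mult}

\title{Trading Field Size for Global Parities in Locally Recoverable Codes
with Unequal Locality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A linear Locally Recoverable Code with MDS local codes needs $h\geq t$ global
parities to correct any $t$ erasures beyond the locally correctable ones, and
it is maximally recoverable if $h=t$. We ask how much field size can be saved
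by taking $h>t$. For long local codes the answer is a staircase. Let $q$ be a
prime power that is at least $t^4$, at least the number of repair groups, and
at least twice the size of each group. Suppose that there are at least $t$
groups, each of dimension at least $t$ and with at least $\sqrt q$ local
parities. For fixed non-integer $\beta>1$ and large $t$, the least $d$ such
that $\beta t$ global parities suffice over $\F_{q^d}$ is
$\Theta(t^{1/\lfloor\beta\rfloor})$. For fixed $d$, the least number of global
parities is $\Theta(t\log t)$. For arbitrary group sizes and localities we
determine the logarithm of the field size up to logarithmic factors, again for
non-integer $\beta$. The upper bounds come from random completions of
prescribed Cauchy matrices. The lower bounds hold for arbitrary MDS local
codes.
\end{abstract}

\section{Introduction}

Many problems in code design are \emph{matrix completion problems}: part of a
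generator matrix is prescribed, and the remaining entries must be chosen so
that a given family of erasure patterns becomes correctable. A completion has
two costs, the size of its field and the number of redundant columns it uses.
Usually the redundancy is held at its minimum and the field is made as small as
possible. When even the best field is very large, one would like to know what a
little more redundancy can buy.

This question is natural for \emph{Locally Recoverable Codes} (LRCs). Such a
code consists of $\ell$ repair groups, the $i$-th of which carries an
$[n_i,k_i]$ MDS code, together with $h$ global parities. We call it
\emph{$t$-recoverable} if it corrects $n_i-k_i$ erasures in each group and $t$
further erasures anywhere. Necessarily $t\leq h$, and the codes with $t=h$ are
the \emph{Maximally Recoverable} (MR) or partial MDS codes \cite{BHH13,GHJY14};
see \cite{BG26} for a survey. Dang, Lieb, Soto and Sprintson \cite{DLSS26}
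treat MR-LRCs with \emph{Unequal Locality} (UL) \cite{KS16,ZY16} as a
completion problem. They prescribe Cauchy matrices over $\F_q$ for the local
codes and, for $h\leq\min_ik_i$, complete them by diagonal blocks over
$\F_{q^d}$ with $d=(\ell-1)\lfloor h^2/4\rfloor+1$.

Without the diagonal shape, smaller degrees are known. For groups of equal size
$n$ and locality $k$, constructions from skew polynomials
\cite{MK19,CMST22,GG22} reach the field size
$O(\max\{\ell,n\})^{\min\{h,k\}}$, and there are savings when the numbers of
groups and of local parities are small \cite{DG23}. In the other direction,
Gopi, Guruswami and Yekhanin \cite[Proposition~3.5]{GGY20} show that a partial
MDS code with $2\leq h\leq\min\{\ell,n-k+1\}$ needs a field of size at least
$\bigl(\frac{\ell}{h-1}-1\bigr)\binom{k+h-2}{h-1}-4$. So for $h=t$ the exponent
has to be linear in $t$ in general.

Fields of linear size do suffice if one adds many global parities. Integrated
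interleaved and generalized tensor product codes \cite{BH16,HYS20} protect the
successive Reed--Solomon syndromes of the groups by separate MDS codes. At most
$t/j$ groups can suffer $j$ or more of the $t$ further erasures, so
$\sum_{j\leq t}\lfloor t/j\rfloor\approx t\ln t$ global checks are enough. We
are not aware of an earlier lower bound that excludes, for example, $h=1.1\,t$
over fields of polynomial size.

We describe the range between these two extremes. The sizes and localities of
the groups enter through a single number $\lambda$, defined in
\eqref{eq:lambda}, which equals $\min\{\ell,t\}$ when all $k_i$ and $n_i-k_i$
are at least $t$. Suppose first that the local codes are long, in the sense
that
\begin{equation}\label{eq:long}
q\geq\max\{\ell,t^4\},\qquad n_i+k_i\leq q,\qquad n_i-k_i\geq\sqrt q
\quad\text{for all }i
\end{equation}
for some prime power $q$. For fixed $\ell$ and $t$, this holds for all
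sufficiently large groups of comparable sizes whose rates are bounded away
from~$1$. We show that the least number of global parities of a $t$-recoverable
code over $\F_{q^d}$ is then
\[
\Theta\Bigl(t+\frac{t\log\lambda}{\log 2d}\Bigr).
\]
In particular, when $\lambda=t$, the factor $\log t$ of integrated interleaving
cannot be removed for any fixed $d$. We also locate the points at which the
required degree drops. For fixed non-integer $\beta>1$ and large $t$, the least
degree that allows $h\leq\beta t$ is
\[
d=\Theta\bigl(\lambda^{1/\lfloor\beta\rfloor}\bigr).
\]
Thus $1.99\,t$ global parities require the same order of extension degree as
$1.01\,t$, whereas $2.01\,t$ global parities reduce it to its square root.
Without \eqref{eq:long}, the logarithm of the least field size is still
$\lambda^{1/\lfloor\beta\rfloor}$ up to logarithmic factors.

The main contribution is the lower bound. It holds for all linear codes with
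MDS local codes, over all finite fields. Its proof shows that the span of the
global parity vectors must gain almost $t$ dimensions each time the number of
groups is multiplied by a certain factor, which is of order $d$ under
\eqref{eq:long}. The upper bound completes arbitrary Cauchy matrices, as in
\cite{DLSS26}, but it is randomized and its blocks are not diagonal. Section~2
contains definitions and standard facts on multiplicities. Section~3 gives the
construction. Section~4 proves the lower bound and combines the two results.
Section~5 lists the cases that remain open.

\section{Preliminaries}

We first state the completion problem, and then recall the tools needed for the
lower bound. Codes are linear over $\F=\F_Q$, and $t\geq2$ is an integer.

\subsection{Locally Recoverable Codes with Unequal Locality (LRCs with UL)}

Let $n_i>k_i\geq1$ and $a_i:=n_i-k_i$ for $i=0,\dots,\ell-1$. In this paper, an
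\textbf{LRC with UL} is a code with a generator matrix
\begin{equation}\label{eq:G}
G=\begin{bmatrix}
G_0&0&\cdots&0&P_0\\
0&G_1&\cdots&0&P_1\\
\vdots&\vdots&\ddots&\vdots&\vdots\\
0&0&\cdots&G_{\ell-1}&P_{\ell-1}
\end{bmatrix},
\end{equation}
where $G_i\in\F^{k_i\times n_i}$ generates an MDS code and
$P_i\in\F^{k_i\times h}$. The columns of $G_i$ form the $i$-th \textbf{repair
group}, and the last $h$ columns are the \textbf{global parities}.

\begin{definition}
A puncturing is \textbf{admissible} if it deletes exactly $a_i$ coordinates
from the $i$-th repair group for every $i$, and no others. An LRC with UL is
\textbf{$t$-recoverable} if each of its admissible puncturings has minimum
distance at least $t+1$.
\end{definition}

The Singleton bound gives $h\geq t$. For $h=t$ we obtain the MR-LRCs with UL of
\cite[Definition~3]{DLSS26}.

The \textbf{excess} of a nonzero word $c$ of the $i$-th local code is
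$\ex(c):=\wt(c)-a_i\geq1$, and $\ex(0):=0$. This is the least weight that $c$
can keep when $a_i$ coordinates are deleted. Hence the code is $t$-recoverable
if and only if
\begin{equation}\label{eq:criterion}
\sum_i\ex(m_iG_i)+\wt\Bigl(\sum_i m_iP_i\Bigr)>t
\qquad\text{for all }m=(m_0,\dots,m_{\ell-1})\neq0 .
\end{equation}

\begin{definition}
The \textbf{mass} of the $i$-th group is $u_i:=\min\{k_i,a_i,t\}$, and the mass
of a set $I$ of groups is $u(I):=\sum_{i\in I}u_i$. We put
\begin{equation}\label{eq:lambda}
\lambda:=\max\Bigl\{1,\ \frac1t\max_{|I|\leq t}u(I)\Bigr\}.
\end{equation}
\end{definition}

Note that $1\leq\lambda\leq\min\{\ell,t\}$.

\begin{remark}
In \cite{BHH13,GGY20} the global parities lie inside the groups. The code then
consists of the words $(m_iG_i)_i$ with $\sum_im_iP_i=0$, and
\eqref{eq:criterion} is required only for these messages. Our lower bound uses
no other messages. So all results below also hold in that model, with $h$ the
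number of global checks.
\end{remark}

\subsection{Multiplicities}

Let $\Fb$ be the algebraic closure of $\F$. For an $\F$-vector space $V$ we
write $\overline V:=V\otimes_{\F}\Fb$. The \textbf{Hasse derivatives} of a
polynomial $f$ on $\Fb^{\kappa}$ are defined by
$f(z+\xi)=\sum_\sigma f^{(\sigma)}(z)\,\xi^\sigma$, where $\sigma$ runs over
multi-indices. The \textbf{multiplicity} $\mult_zf$ is the least $|\sigma|$
with $f^{(\sigma)}(z)\neq0$, and it is $\infty$ if $f=0$. It does not depend on
the choice of linear coordinates.

\begin{lemma}[{\cite[Section~2]{DKSS13}}]\label{lem:mult}
Let $f$ be a polynomial on $\Fb^{\kappa}$.
\begin{itemize}
\item[(a)] $\deg f^{(\sigma)}\leq\deg f-|\sigma|$ and
$\mult_zf^{(\sigma)}\geq\mult_zf-|\sigma|$.
\item[(b)] If $\pi$ is a linear map to $\Fb^{\kappa}$, then
$\mult_z(f\circ\pi)\geq\mult_{\pi(z)}f$.
\item[(c)] If $f\neq0$, then $\mult_zf\leq(\deg f)/Q$ for some
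$z\in\F_Q^{\kappa}$.
\end{itemize}
\end{lemma}

\section{Construction of \texorpdfstring{$t$}{t}-recoverable LRCs with UL}

In this section $Q=q^d$ and the $G_i$ are Cauchy matrices over $\F_q$. We split
the message symbols into levels and give each level its own global parities.
This layout is borrowed from integrated interleaving. The difference is that a
level now contains many symbols of each group. The next lemma shows that these
symbols take few values when the excess is small.

\begin{lemma}\label{lem:cauchy}
Let $\Gamma=(1/(\alpha_r-\gamma_j))_{r,j}$ be a $k\times n$ Cauchy matrix over
$\F_q$, let $a=n-k$, and let $1\leq x\leq k$ and $0\leq s\leq k$. Consider the
vectors $y\in\F_Q^k$ with $\wt(y\Gamma)=a+x$.
\begin{itemize}
\item[(a)] Each of them has a nonzero entry among its first $x$ entries.
\item[(b)] They have at most $Q^xq^{\min\{s,\,a+x\}}$ different prefixes
$(y_1,\dots,y_s)$.
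\end{itemize}
\end{lemma}

\begin{proof}
Write $\sum_ry_r/(\alpha_r-\xi)=f(\xi)/\prod_r(\alpha_r-\xi)$, where $f\neq0$
and $\deg f<k$. The polynomial $f$ vanishes at exactly $k-x$ of the $\gamma_j$.
So $f=f_0f_1$, where $f_0\in\F_q[\xi]$ is the monic polynomial of degree $k-x$
with these roots and $\deg f_1<x$. It follows that
\[
y_r=e_rf_1(\alpha_r),\qquad
e_r:=\frac{f_0(\alpha_r)}{\prod_{r'\neq r}(\alpha_{r'}-\alpha_r)}\in\F_q^* .
\]
Part (a) holds because $f_1$ has fewer than $x$ roots. For (b), there are at
most $Q^x$ choices of $f_1$. The vector $(e_1,\dots,e_s)$ lies in $\F_q^s$, and
it is determined by the support of $y\Gamma$, for which there are
$\binom n{a+x}\leq q^{a+x}$ choices.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $q\geq\max\{\ell,4\}$ and let $G_0,\dots,G_{\ell-1}$ be Cauchy matrices
over $\F_q$. Let $L\leq t$, $g$ and $d$ be positive integers with
\[
dg\geq10\,\lambda^{1/L}\,t .
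\]
Then there are matrices $P_i$ over $\F_{q^d}$ with $h=L(t+g)$ columns such that
\eqref{eq:G} generates a $t$-recoverable code.
\end{theorem}

\begin{proof}
Put $\rho:=\lambda^{1/L}$ and
\[
s_{i,0}:=0,\qquad s_{i,j}:=\lfloor u_i\rho^{\,j-L}\rfloor\quad(0<j<L),\qquad
s_{i,L}:=\min\{k_i,t\}.
\]
Row $r$ of $P_i$, and entry $r$ of $m_i$, have \emph{level} $j$ if
$s_{i,j-1}<r\leq s_{i,j}$. Assign $t+g$ of the global parities to each of the
levels $1,\dots,L$. An entry of $P_i$ whose row and column have the same level
is chosen independently and uniformly from $\F_Q$. All other entries are zero.

We need to check \eqref{eq:criterion} only for the messages $m\neq0$ whose
excesses $x_i:=\ex(m_iG_i)$ have sum $x\leq t$. By Lemma~\ref{lem:cauchy}(a),
such a message has a nonzero entry in some level. Let $j$ be the lowest such
level, let $y\neq0$ be the vector of all entries of $m$ of level $j$, and let
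$I:=\{i:m_i\neq0\}$. We claim that
\begin{equation}\label{eq:level}
\sum_{i\in I}u_i\rho^{\,j-L}\leq\rho t .
\end{equation}
For $j=1$ this follows from $|I|\leq t$ and \eqref{eq:lambda}. For $j>1$ and
$i\in I$, the first $s_{i,j-1}$ entries of $m_i$ vanish. So
Lemma~\ref{lem:cauchy}(a) gives $x_i\geq s_{i,j-1}+1>u_i\rho^{\,j-1-L}$, and
summing over $I$ proves the claim.

Now fix $j$ and $x$, and count the possible vectors $y$. There are at most
$\ell^x\leq q^t$ tuples $(x_i)_i$. In every level, including $j=L$, we have
$\min\{s_{i,j},a_i+x_i\}\leq u_i\rho^{\,j-L}+x_i$. By Lemma~\ref{lem:cauchy}(b)
and \eqref{eq:level}, there are therefore at most $Q^xq^{(\rho+2)t}$
vectors~$y$.

The global parities of level $j$ depend on $m$ only through $y$. For fixed
$y\neq0$ they are uniformly distributed in $\F_Q^{t+g}$. The probability that
at most $t-x$ of them are nonzero is at most $2^{t+g}Q^{-x-g}$. Summing over
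$y$ and over the at most $t^2$ pairs $(j,x)$, we find that \eqref{eq:criterion}
fails with probability at most
\[
t^2\,2^{t+g}\,q^{(\rho+2)t}\,Q^{-g}
\leq\tfrac12\,q^{(\rho+4)t-dg/2}\leq\tfrac12 .
\]
Here we used $t^22^t\leq q^{2t}/2$, $2^g\leq Q^{g/2}$ and $\rho+4\leq5\rho$.
\end{proof}

\section{Lower bound for \texorpdfstring{$t$}{t}-recoverable LRCs with UL}

We now show that the levels of the construction cannot be avoided. The field
$\F_Q$ and the MDS matrices $G_i$ are arbitrary. Put
\[
b:=\min_i\Bigl(1+\frac{a_i}{u_i}\Bigr)\geq2,\qquad
D:=\bigl\lceil\log_b(4t^2Q)\bigr\rceil .
\]
The number $D$ plays the role of the extension degree.

\begin{theorem}\label{thm:lower}
Let $0<\eps<1$, let $L$ be a positive integer, and put
\[
\rho:=\begin{cases}
10^4\,\eps^{-2}D&\text{if }b\geq t,\\
10^4\,\eps^{-2}D\ln t&\text{if }b<t.
\end{cases}
\]
If $\lambda\geq8\rho^L/\eps$, then every $t$-recoverable LRC with UL over
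$\F_Q$ has
\[
h\geq(1-\eps)(L+1)\,t .
\]
\end{theorem}

The proof takes three steps. Section~\ref{sec:dense} shows that sums of
low-weight words from sufficiently many groups fill most of any space that
these groups all span. Section~\ref{sec:dependence} turns this into an
uncorrectable erasure pattern. Section~\ref{sec:growth} shows that such a
pattern exists unless the rank grows by almost $t$ whenever the mass grows by
the factor $\rho$.

\subsection{Dense sets}\label{sec:dense}

\begin{definition}
Let $\Delta>0$. A subset $X$ of a finite-dimensional $\Fb$-vector space is
\textbf{$\Delta$-dense} if every nonzero polynomial $f$ on that space satisfies
$\mult_zf\leq(\deg f)/\Delta$ for some $z\in X$. It is a \textbf{cone} if it is
closed under multiplication by scalars from $\Fb$.
\end{definition}

In the language of algebraic geometry, density is a lower bound on the
Waldschmidt constant. The important property for us is part (c) of the next
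lemma, which says that densities multiply when cones are added.

\begin{lemma}\label{lem:dense}
Let $X$ be $\Delta$-dense in $V$.
\begin{itemize}
\item[(a)] If $Y$ is $\Delta$-dense in $V'$, then $X\times Y$ is
$\Delta$-dense in $V\oplus V'$.
\item[(b)] If $\pi:V\to V'$ is linear and surjective, then $\pi(X)$ is
$\Delta$-dense in $V'$.
\item[(c)] If $Y$ is a $\Delta'$-dense cone in $V$, then $X+Y$ is
$\Delta\Delta'$-dense in $V$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $f(\xi,\zeta)\neq0$ have total degree $e$ in the variables $\zeta$ of
$V'$. Let $\psi(\xi)\neq0$ be the coefficient of a monomial of degree $e$ in
$\zeta$, so that $\deg\psi\leq\deg f-e$. Choose $z\in X$ and $\sigma$ with
$|\sigma|\leq(\deg f-e)/\Delta$ and $\psi^{(\sigma)}(z)\neq0$. Then
$f^{(\sigma,0)}(z,\zeta)$ is a nonzero polynomial of degree $e$. Hence there
are $y\in Y$ and $\tau$ with $|\tau|\leq e/\Delta$ and
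$f^{(\sigma,\tau)}(z,y)\neq0$.

(b) If $f\neq0$, then $f\circ\pi$ is nonzero and has the same degree. Apply
Lemma~\ref{lem:mult}(b).

(c) Given $f\neq0$, choose $z\in X$ with $\mu:=\mult_zf\leq(\deg f)/\Delta$.
Let $\psi\neq0$ be the homogeneous part of degree $\mu$ of $f(z+\xi)$. Choose
$y\in Y$ and $\sigma$ with $|\sigma|\leq\mu/\Delta'$ and
$\psi^{(\sigma)}(y)\neq0$. As a polynomial in a scalar $c$,
\[
f^{(\sigma)}(z+cy)=\psi^{(\sigma)}(y)\,c^{\,\mu-|\sigma|}
+(\text{higher powers of }c).
\]
This is nonzero for some $c\in\Fb$, and then $z+cy\in X+Y$ and
$\mult_{z+cy}f\leq|\sigma|\leq(\deg f)/(\Delta\Delta')$.
\end{proof}

Our basic dense sets consist of low-weight words. For an MDS code these form a
star configuration, whose Waldschmidt constant is known \cite{BH10}. We need
the following version for arbitrary subcodes.

\begin{lemma}\label{lem:star}
Let $C\subseteq\F^n$ be a linear code of dimension $\kappa$ whose nonzero words
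have weight greater than $a$, where $0\leq a<n$. Let $X$ be the set of
$\Fb$-multiples of the words of $C$ with at least $\kappa-1$ zero coordinates.
Then $X$ is $\frac n{n-a}$-dense in $\overline C$.
\end{lemma}

\begin{proof}
The case $\kappa=0$ is trivial, so let $\kappa\geq1$. Let $f\neq0$ be a
polynomial of degree $e$ on $\overline C$. For a subcode $U$, let $w(U)$ be the
size of its support and let $\mu(U):=\min_{z\in\overline U}\mult_zf$. We
construct a descending chain of subcodes, all of which satisfy
\begin{equation}\label{eq:chain}
e-\mu(U)\geq e\,w(U)/n .
\end{equation}
We can start with $U=C$, because $\mu(C)=0$.

Suppose that $U$ satisfies \eqref{eq:chain} and $\dim U\geq2$. Let
$H_1,\dots,H_p$ be the distinct hyperplanes of $U$ defined by the vanishing of
a coordinate. Each coordinate in the support of $U$ vanishes on exactly one
$H_j$, so
\[
\sum_j\bigl(w(U)-w(H_j)\bigr)=w(U).
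\]
Some Hasse derivative of $f$ of order $\mu(U)$ has a nonzero restriction $\psi$
to $\overline U$. By Lemma~\ref{lem:mult}, $\deg\psi\leq e-\mu(U)$, and $\psi$
has multiplicity at least $\mu(H_j)-\mu(U)$ at all points of $\overline{H_j}$.
So $\psi$ is divisible by this power of the linear form defining $H_j$, and
\[
\sum_j\bigl(\mu(H_j)-\mu(U)\bigr)\leq e-\mu(U).
\]
Comparing the two sums gives an index $j$ with
\[
\mu(H_j)-\mu(U)\leq\bigl(e-\mu(U)\bigr)\,\frac{w(U)-w(H_j)}{w(U)} .
\]
Equivalently, $e-\mu(H_j)\geq(e-\mu(U))\,w(H_j)/w(U)$. Thus $H_j$ satisfies
\eqref{eq:chain}.

After $\kappa-1$ steps we reach a line $U=\F c$. The support shrinks in each
step, so $c$ has at least $\kappa-1$ zeros. Since $w(U)>a$, inequality
\eqref{eq:chain} gives $\mu(U)\leq e(n-a)/n$.
\end{proof}

To pass from density to cardinality we use the method of multiplicities, in the
form developed for Kakeya-type sets in \cite{Dvi09,DKSS13,KLSS11}.

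\begin{lemma}\label{lem:large}
Let $V$ be an $\F_Q$-vector space of dimension $\kappa\geq1$ and let
$\mathcal U$ be a family of subspaces of $V$. If
$\bigcup_{U\in\mathcal U}\overline U$ is $4\kappa Q$-dense in $\overline V$,
then $E:=\bigcup_{U\in\mathcal U}U$ has more than $\frac34|V|$ elements.
\end{lemma}

\begin{proof}
Suppose not. Since $(1+\frac1{4\kappa})^{-\kappa}>\exp(-\frac14)>\frac34$,
there is a positive $\theta<\frac{4\kappa}{4\kappa+1}$ with
$|E|<(\theta Q)^\kappa$. For a large integer $\mu$ we then have
\[
|E|\binom{\mu+\kappa-1}{\kappa}<\binom{\lfloor\theta Q\mu\rfloor+\kappa}{\kappa}.
\]
So some nonzero polynomial $f$ of degree at most $\theta Q\mu$ has multiplicity
at least $\mu$ at every point of $E$.

Let $U\in\mathcal U$ and $|\sigma|<(1-\theta)\mu$. The restriction of
$f^{(\sigma)}$ to $\overline U$ has multiplicity greater than
$\theta\mu\geq(\deg f)/Q$ at every point of $U$, so it is zero by
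Lemma~\ref{lem:mult}(c). Hence $f$ has multiplicity at least $(1-\theta)\mu$ at
all points of every $\overline U$. Density now gives
$4\kappa Q(1-\theta)\mu\leq\theta Q\mu$, contrary to the choice of $\theta$.
\end{proof}

\subsection{Dependencies between repair groups}\label{sec:dependence}

Until the end of the proof of Theorem~\ref{thm:lower}, fix a code that
satisfies its hypotheses, and put $\eta:=\eps/4$. From
$t\geq\lambda\geq8\rho^L/\eps$ we get $t\geq2D$, $\eta t\geq1$ and $t\geq L+1$.
By the last inequality there is nothing to prove if $h>t^2$. So we assume
$h\leq t^2$, which gives $b^D\geq4hQ$.

Shorten the $i$-th local code in $k_i-u_i$ coordinates. The result is an
$[a_i+u_i,u_i]$ MDS code $C_i$, and excesses are unchanged. Let
$\phi_i:C_i\to\F^h$ be the linear map $m_iG_i\mapsto m_iP_i$. By
\eqref{eq:criterion}, for words $c_i\in C_i$ that are not all zero,
\begin{equation}\label{eq:relation}
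\sum_i\phi_i(c_i)=0\quad\Longrightarrow\quad\sum_i\ex(c_i)>t .
\end{equation}
In particular $\phi_i$ is injective, because $\ex(c)\leq u_i\leq t$ on $C_i$.
For a group $i$ and a set $J$ of groups, put
\[
W_i:=\phi_i(C_i),\qquad W_J:=\sum_{j\in J}W_j,\qquad
r_i(J):=\dim(W_i+W_J)-\dim W_J .
\]
We call $\dim W_J$ the \textbf{rank} of $J$. The number $r_i(J)$ is the
codimension of $W_i\cap W_J$ in $W_i$, and it does not increase when $J$ grows.

\begin{definition}
For a set $Z$ of at most $u_i$ coordinates of $C_i$, let $W_i(Z)$ be the image
under $\phi_i$ of the words that vanish on $Z$. An \textbf{$x$-space on $J$} is
a subspace of the form
\[
R=\sum_{i\in J}W_i(Z_i)\qquad\text{with}\qquad\sum_{i\in J}(u_i-|Z_i|)\leq x .
\]
\end{definition}

We have $\dim W_i(Z)=u_i-|Z|$. So an $x$-space has dimension at most $x$, and
each of its vectors is a sum $\sum_{i\in J}\phi_i(c_i)$ of total excess at most
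$x$. We record two further properties.

\begin{itemize}
\item[(P1)] Fix a systematic basis of each $C_i$, and call the images of its
words \textbf{basic vectors}. Any $x$ basic vectors from the groups in $J$ span
an $x$-space on $J$. By \eqref{eq:relation}, any $t$ basic vectors are linearly
independent. So a set of mass at least $t$ has rank at least $t$.

\item[(P2)] Let $R$ be an $x$-space on $J$ and let $T\subseteq W_J$ be a
subspace such that $R+T$ has codimension at most $y$ in $W_J$. Then $R$ lies in
an $(x+y)$-space $R'$ on $J$ with $R'+T=W_J$. Indeed, if $R+T\neq W_J$, then
$W_i\not\subseteq R+T$ for some $i\in J$. For this $i$ the set $Z_i$ is
nonempty, and the spaces $W_i(Z_i\setminus\{p\})$ with $p\in Z_i$ span $W_i$.
So removing a suitable coordinate from $Z_i$ enlarges $R+T$, and we can repeat.
\end{itemize}

\begin{lemma}\label{lem:collision}
Let $J,I_1,\dots,I_{2D}$ be pairwise disjoint nonempty sets of groups with
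$u(J)\geq t$. Let $R$ be an $x$-space on $J$ such that
\begin{equation}\label{eq:cover}
W_J\subseteq R+W_{I_s}\qquad\text{for }s=1,\dots,2D .
\end{equation}
Then
\[
x+\sum_{s=1}^{2D}\sum_{i\in I_s}\bigl(2r_i(J)+1\bigr)>t .
\]
\end{lemma}

\begin{proof}
Suppose that the left-hand side is at most $t$. Below, $i$ runs over
$I_1\cup\dots\cup I_{2D}$. Put
\[
r_i:=r_i(J),\qquad C_i':=\phi_i^{-1}(W_J),\qquad
T_s:=\sum_{i\in I_s}\phi_i(C_i').
\]
The code $C'_i$ has dimension $u_i-r_i$. So $T_s$ has codimension at most
$\sum_{i\in I_s}r_i$ in $W_{I_s}$, and hence also in $W_{I_s}\cap W_J$. Since
$R\subseteq W_J$, condition \eqref{eq:cover} gives $W_J=R+(W_{I_s}\cap W_J)$.
Applying (P2) for each $s$ in turn, we obtain an $x'$-space $R'$ on $J$ with
\[
x':=x+\sum_ir_i<t\qquad\text{and}\qquad R'+T_s=W_J\quad\text{for all }s .
\]
By (P1), the quotient $V:=W_J/R'$ is nonzero.

Call a word of $C_i'$ \emph{light} if its excess is at most $r_i+1$. This
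includes the zero word and every word with at least $u_i-r_i-1$ zeros. By
Lemma~\ref{lem:star}, the set $X_i$ of $\Fb$-multiples of light words is
$b$-dense in $\overline{C_i'}$. For each $s$, the map
\[
\bigoplus_{i\in I_s}C_i'\longrightarrow V,\qquad
(c_i)_i\longmapsto\sum_{i\in I_s}\phi_i(c_i)+R'
\]
is surjective. By Lemma~\ref{lem:dense}(a) and (b), its extension to $\Fb$
sends $\prod_{i\in I_s}X_i$ to a $b$-dense cone $Y_s\subseteq\overline V$. By
Lemma~\ref{lem:dense}(c), the set $Y_1+\dots+Y_D$ is $b^D$-dense, and
$b^D\geq4Q\dim V$.

The set $Y_1+\dots+Y_D$ is the union of the spaces $\overline U$, where
$U\subseteq V$ is spanned by the images of one light word from each group in
$I_1\cup\dots\cup I_D$. Multiples of light words by elements of $\F$ are light.
So Lemma~\ref{lem:large} shows that more than three quarters of the elements of
$V$ have the form $\sum_{i\in I_1\cup\dots\cup I_D}\phi_i(c_i)+R'$ with all
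$c_i$ light. The same holds for $I_{D+1}\cup\dots\cup I_{2D}$.

More than $|V|/2\geq1$ elements of $V$ therefore have both representations, and
one of these elements is nonzero. Subtracting its two representations gives
light words $c_i$, not all zero, with $\sum_i\phi_i(c_i)\in R'$. This sum is
cancelled by words from the groups in $J$ of total excess at most $x'$. We have
found a nontrivial relation of total excess at most $x'+\sum_i(r_i+1)\leq t$,
which contradicts \eqref{eq:relation}.
\end{proof}

\subsection{Growth of the rank}\label{sec:growth}

Let $\Omega$ consist of the $\lfloor\eta t\rfloor$ groups of largest mass, or
of all groups if there are fewer. Since $\lambda>1$, the $t$ largest masses
(padded with zeros if $\ell<t$) have average $\lambda$. Hence
\begin{equation}\label{eq:omega}
|\Omega|\leq\eta t,\qquad
u(\Omega)\geq\lfloor\eta t\rfloor\lambda\geq\eta t\lambda/2\geq\rho^Lt .
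\end{equation}
We add up contributions to the rank from geometrically spaced scales, a device
familiar from lower bounds for superconcentrators \cite{RT00}.

\begin{lemma}\label{lem:growth}
Let $M\geq t$. Suppose that every subset of $\Omega$ of mass at least $M$ has
rank at least $\nu$. Then every subset of $\Omega$ of mass at least $\rho M$
has rank at least $\nu+(1-4\eta)t$.
\end{lemma}

\begin{proof}
Suppose that $I\subseteq\Omega$ satisfies
\begin{equation}\label{eq:smallrank}
u(I)\geq\rho M,\qquad\dim W_I<\nu+(1-4\eta)t .
\end{equation}
Every group has mass at most $t\leq M$. So each set of mass at least $M$ has a
subset whose mass lies in $[M,2M)$.

\medskip\noindent
\emph{Claim. Let $A\geq1$ and let $I'\subseteq I$ have mass at least $3AM$.
Then there is a set $S\subseteq I'$ with $3AM\leq u(S)<4AM$ and}
\begin{equation}\label{eq:greedy}
r_i(S)\leq\frac{t\,u_i}{AM}\qquad\text{for all }i\in I'.
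\end{equation}
To see this, start with $S=\emptyset$ and repeatedly add a group
$j\in I'\setminus S$ that maximizes $r_j(S)/u_j$. Stop as soon as
$u(S)\geq3AM$. Fix $i\in I'\setminus S$ and put $\gamma:=r_i(S)/u_i$. Each
chosen group $j$ raised the rank by at least $\gamma u_j$. Some initial segment
of the chosen groups has mass in $[M,2M)$, and hence rank at least $\nu$. The
other chosen groups have mass at least $AM$, and by \eqref{eq:smallrank} they
raised the rank by less than $t$ in total. Thus $\gamma AM\leq t$. For $i\in S$
we have $r_i(S)=0$, so the claim follows.

\medskip
Apply the claim with $I'=I$ and $A=\rho/8$, and call the resulting set $J_0$.
Then $u(J_0)\geq t$, $u(I\setminus J_0)\geq\rho M/2$, and
$r_i(J_0)\leq8tu_i/(\rho M)$ for all $i\in I$. We will find pairwise disjoint
nonempty sets $J,I_1,\dots,I_{2D}\subseteq I$ with $J\supseteq J_0$, and an
$x$-space $R$ on $J$, such that \eqref{eq:cover} holds and
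\begin{equation}\label{eq:goal}
\sum_su(I_s)\leq\frac{\eta\rho M}{16},\qquad x\leq(1-2\eta)t .
\end{equation}
This contradicts Lemma~\ref{lem:collision}. Indeed, the terms $2r_i(J)$ in that
lemma then sum to at most $\eta t$, and there are at most $|\Omega|\leq\eta t$
of them. The difficulty is that a single space $R$ must work for all $2D$ sets.

\medskip\noindent
\underline{Case $b\geq t$.} Here $\rho=625D/\eta^2$ and $b\geq2D$. Put
$A:=4/\eta$. Choose $I_1,\dots,I_{2D}$ one after the other, each time applying
the claim to the set of groups of $I\setminus J_0$ that are still unused. Then
choose a set $B$ of unused groups with $M\leq u(B)<2M$. All these sets together
require a mass of at most
\[
8DAM+2M\leq36DM/\eta\leq\eta\rho M/16 .
\]
So the choices are possible, and the first part of \eqref{eq:goal} holds. Put
$J:=J_0\cup B$.

Let $i\in B$. This group was unused when each $I_s$ was chosen. By
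\eqref{eq:greedy}, every space $W_i\cap W_{I_s}$ has codimension at most
$x_i:=\lfloor tu_i/(AM)\rfloor\leq u_i$ in $W_i$. We construct a set $Z_i$ of
$u_i-x_i$ coordinates with
\begin{equation}\label{eq:transversal}
W_i(Z_i)+(W_i\cap W_{I_s})=W_i\qquad\text{for all }s .
\end{equation}
Start with $Z_i=\emptyset$, for which \eqref{eq:transversal} holds. While
$\dim W_i(Z_i)>x_i$, there is for each $s$ a nonzero word $c_s\in C_i$ with
$\phi_i(c_s)\in W_i(Z_i)\cap W_{I_s}$. Each $c_s$ has fewer than $u_i$ zeros,
and $C_i$ has length at least $bu_i\geq2Du_i$. So there is a coordinate at
which no $c_s$ vanishes, and we add it to $Z_i$. For each $s$, the old space
$W_i(Z_i)$ is spanned by the new one and $\phi_i(c_s)$. Hence
\eqref{eq:transversal} is preserved.

We have $\sum_{i\in B}x_i\leq2t/A\leq\eta t$. So
$R_0:=\sum_{i\in B}W_i(Z_i)$ is an $\eta t$-space on $J$, and
$W_B\subseteq R_0+W_{I_s}$ for all $s$. The set $B$ has rank at least $\nu$, so
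by \eqref{eq:smallrank} the codimension of $W_B$ in $W_J$ is less than
$(1-4\eta)t$. By (P2), $R_0$ lies in a $(1-3\eta)t$-space $R$ on $J$ with
$R+W_B=W_J$. This gives \eqref{eq:cover} and \eqref{eq:goal}.

\medskip\noindent
\underline{Case $b<t$.} Here $\rho=625D\ln t/\eta^2$. Put $J:=J_0$ and
$p:=\lceil8D\ln t/\eta\rceil$. Choose disjoint sets
$S_1,\dots,S_p\subseteq I\setminus J$ with masses in $[M,2M)$. This is possible
because
\[
2pM\leq18DM\ln t/\eta\leq\eta\rho M/16 .
\]
Fix a basis $\mathcal B$ of $W_J$ that consists of basic vectors from $J$.
Start with $R=0$. As long as some $v\in\mathcal B$ lies in $R+W_{S_j}$ for
fewer than $\eta p$ indices $j$, replace $R$ by $R+\F v$. Each such step raises
$\sum_j\dim(R+W_{S_j})$ by more than $(1-\eta)p$. This sum is at least $p\nu$
at the start and never exceeds $p\dim W_I$. By \eqref{eq:smallrank}, the
process stops after
\[
x\leq\frac{(1-4\eta)t}{1-\eta}\leq(1-2\eta)t
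\]
steps. Then $R$ is an $x$-space on $J$, and each $v\in\mathcal B$ lies in
$R+W_{S_j}$ for at least $\eta p$ indices $j$.

Assign the indices $1,\dots,p$ independently and uniformly to $2D$ classes. For
a given class and a given $v\in\mathcal B$, the probability that the class
contains no $j$ with $v\in R+W_{S_j}$ is at most
$\exp(-\eta p/(2D))\leq t^{-4}$. There are at most $2Dh\leq t^3$ such pairs, so
some assignment avoids all these events. Let $I_s$ be the union of the sets
$S_j$ with $j$ in the $s$-th class. These sets are nonempty, and
\eqref{eq:cover} and \eqref{eq:goal} hold.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By (P1), every subset of $\Omega$ of mass at least $t$ has rank at least $t$.
By Lemma~\ref{lem:growth} and induction on $j$, every subset of mass at least
$\rho^jt$ has rank at least $t+j(1-\eps)t$. By \eqref{eq:omega} this applies to
$\Omega$ with $j=L$. Hence $h\geq\dim W_\Omega\geq(1-\eps)(L+1)t$.
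\end{proof}

\subsection{The trade-off}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give the results
announced in the Introduction.

\begin{corollary}\label{cor:long}
Let $q$ be a prime power for which \eqref{eq:long} holds. Let $h^*(d)$ be the
least number of global parities of a $t$-recoverable LRC with UL over
$\F_{q^d}$ with the given $n_i$ and $k_i$.
\begin{itemize}
\item[(a)] For all $d\geq1$, with absolute implied constants,
\[
h^*(d)=\Theta\Bigl(t+\frac{t\log\lambda}{\log2d}\Bigr).
\]
\item[(b)] Let $\beta>1$ be a non-integer and let $t$ be sufficiently large in
terms of $\beta$. The least $d$ with $h^*(d)\leq\beta t$ is
$\Theta(\lambda^{1/\lfloor\beta\rfloor})$, with implied constants that depend
only on $\beta$.
\end{itemize}
The upper bounds hold for any prescribed Cauchy matrices $G_i$ over $\F_q$. The
lower bounds hold over every field with at most $q^d$ elements.
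\end{corollary}

\begin{proof}
Cauchy matrices of the required sizes exist because $n_i+k_i\leq q$. Moreover
$b\geq\sqrt q/t\geq q^{1/4}\geq t$ and $4t^2\leq q$. So for $Q\leq q^d$ we have
$D\leq4(d+1)\leq8d$, and in Theorem~\ref{thm:lower} we have
$\rho\leq8\cdot10^4\eps^{-2}d$.

(a) Put $\omega:=\log\lambda/\log2d$. For the upper bound, take
$L=1+\lfloor\omega\rfloor\leq t$ and $g=20t$ in Theorem~\ref{thm:upper}. Since
$\lambda^{1/L}\leq2d$, this gives $h^*(d)\leq21(1+\omega)t$. For the lower
bound, take $\eps=1/2$ and $L=\lfloor\omega/23\rfloor$. If $L\geq1$, then
$16\rho^L\leq(16\rho)^L\leq(2d)^{23L}\leq\lambda$, and Theorem~\ref{thm:lower}
gives $h^*(d)\geq(L+1)t/2$. If $L=0$, we use $h^*(d)\geq t$.

(b) Put $L:=\lfloor\beta\rfloor$. For the upper bound, apply
Theorem~\ref{thm:upper} with $g=\lfloor(\beta/L-1)t\rfloor$ and
$d=\lceil10\lambda^{1/L}t/g\rceil$. For the lower bound, fix $\eps$ with
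$(1-\eps)(L+1)>\beta$. If $h\leq\beta t$, then Theorem~\ref{thm:lower} forces
$\rho>(\eps\lambda/8)^{1/L}$, and so $d\geq c\lambda^{1/L}$ for some
$c=c(\beta)>0$.
\end{proof}

\begin{corollary}\label{cor:all}
Let $\beta>1$ be a non-integer, let $t$ be sufficiently large in terms of
$\beta$, and let $n_i>k_i\geq1$ be arbitrary. Put $N:=t+\sum_in_i$. Let $Q^*$
be the least size of a field over which there is a $t$-recoverable LRC with UL
with these parameters and $h\leq\beta t$. Then
\[
c\,\frac{\lambda^{1/\lfloor\beta\rfloor}}{\log t}\ \leq\ \log(tQ^*)\ \leq\
c'\,\lambda^{1/\lfloor\beta\rfloor}\log N ,
\]
where $c,c'>0$ depend only on $\beta$.
\end{corollary}

\begin{proof}
Choose $L$, $g$, $d$ and $\eps$ as in the proof of Corollary~\ref{cor:long}(b).
For the upper bound, let $q$ be the power of $2$ in $[2N,4N)$. For the lower
bound, $b\geq2$ gives $D=O(\log(tQ^*))$, while Theorem~\ref{thm:lower} forces
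$10^4\eps^{-2}D\ln t\geq\rho>(\eps\lambda/8)^{1/L}$.
\end{proof}

\begin{remark}
Suppose that \eqref{eq:long} holds and that $k_i\geq t$ for all $i$, so that
$\lambda=\min\{\ell,t\}$. For $h=t$, the completion in
\cite[Theorem~3]{DLSS26} has degree $(\ell-1)\lfloor t^2/4\rfloor+1$.
Corollary~\ref{cor:long} shows how far this degree can be lowered if one gives
up both the diagonal shape and exact maximal recoverability. With one percent
more global parities it drops to $O(\min\{\ell,t\})$. No choice of local codes,
completion or field makes it $o(\min\{\ell,t\})$ unless the number of global
parities is almost doubled. For $h=t$ itself, the argument of \cite{GGY20}
gives much better constants than ours.
\end{remark}

\section{Conclusion}

For long local codes, we determined up to constant factors the least extension
degree that allows $h\leq\beta t$, for every fixed non-integer $\beta>1$ and
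large $t$. This degree changes its order of magnitude only when $\beta$ passes
an integer, and the localities affect it only through $\lambda$. In this regime
the completion approach of \cite{DLSS26} loses little, since prescribing Cauchy
matrices over the base field costs at most a constant factor in the degree.

Three questions remain open. First, for an integer $\beta\geq2$ our results
place the least degree only between the orders $\lambda^{1/\beta}$ and
$\lambda^{1/(\beta-1)}$. Second, Corollary~\ref{cor:all} leaves logarithmic
factors undetermined. In particular, it gives no growing lower bound on the
field size when $t$ and the numbers of local parities stay fixed while the
groups grow. Third, the completions of Theorem~\ref{thm:upper} are random, and
it would be useful to have explicit ones with $O(t)$ global parities and
extension degree $O(\sqrt t)$.

\end{document}
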